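# On the Number of Rounds Required by Decomposition Methods for Partially Separable Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeMiguel and Nogales proved that bilevel decomposition algorithms and Schur interior-point methods converge fast near the solution of a fixed partially separable program. We ask how far such results can be made uniform in the number $K$ of subsystems. We consider methods in which all subsystems run the same program, with a bounded number of exact real operations per round, and the master receives only sums and minima of their reports. On a convex quadratic program with one global variable and $K$ independent random subsystems, every such method has error at least of order $K^{-1+2^{-j-1}}$ after a fixed number $j$ of rounds. With high probability, it needs $\log_2(\log K/\log\log K)-O(1)$ rounds to reach accuracy $(\log K)^2/K$. A bilevel algorithm matches the first bound up to a logarithmic factor and the second up to an additive constant. With dependent data, $\Omega(\sqrt{\log K})$ rounds can be necessary to beat accuracy $1/K$, even under the strong linear independence constraint qualification. Hence no such method has an order of convergence greater than one uniformly in $K$.

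*Key words:* decomposition algorithms; Schur complement; lower bounds; local convergence

*MSC2020 subject classification:* Primary: 49M27, 90C60; secondary: 90C15, 90C51

## 1. Introduction.

A *partially separable nonlinear program* (PSP) has the form

$$\min_{x,y_1,\dots,y_K}\ \sum_{k=1}^K F_k(x,y_k)\quad\text{s.t.}\quad c_k(x,y_k)\ge 0,\quad k=1,\dots,K. \tag{1}$$

Its $K$ subsystems interact only through the *global* variables $x\in\mathbb R^n$.

DeMiguel and Nogales [5] analyze two families of methods for (1). *Bilevel decomposition algorithms* (BDAs) minimize the sum of the subproblem value functions. *Schur interior-point methods* (SIPMs) apply Newton's method to the whole problem and eliminate the subsystems block by block. Under standard nondegeneracy assumptions, their Gauss–Seidel BDA converges superlinearly when the strong linear independence constraint qualification (SLICQ) holds [5, Theorem 5.1]. Their modified SIPM converges quadratically under the weaker strong Mangasarian–Fromovitz condition (SMFCQ) [5, Theorem 7.1]. Related local results are due to DeMiguel and Murray [4] and, more recently, to Lou et al. [8], who obtain superlinear convergence without the SLICQ.

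These theorems concern one problem at a time, and the analysis in [5] is written for $K=1$. Decomposition, however, is often used when $K$ is large. Could a better choice of barrier parameters, step sizes, or search directions give fast convergence uniformly in $K$?

We show that it cannot. The algorithms in [5] use the subsystems only through *sums*, such as the Schur complement, and *minima*, such as the step to the boundary. We study all methods with this property in which the subsystems run a common program with a bounded number of operations per round. Arithmetic is exact, and the master has unlimited memory and computing power. We obtain two results.

The first is a sharp bound for a convex quadratic PSP with $n=1$ and independent uniformly distributed data. The point $x_0=0$ is within about $K^{-1/2}$ of the solution. Quadratic convergence would give errors $K^{-1},K^{-2},K^{-4},\dots$, but the best possible errors are, up to logarithmic factors,

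$$K^{-3/4},\quad K^{-7/8},\quad K^{-15/16},\quad\dots$$

The least number of rounds that gives accuracy $(\log K)^2/K$ with high probability is

$$R(K)\pm O(1),\qquad R(K)=\log_2\frac{\log K}{\log\log K}.$$

For $R(K)-O(1)$ rounds, no such method even brings all the multipliers within $1/2$ of their optimal values. The matching algorithm is a BDA. It works for any convex PSP with independent, identically distributed subsystems whose value functions are uniformly Lipschitz and have a smooth, strongly convex mean, if it is started near the minimizer of that mean.

The second result concerns the same PSP with dependent data. For a suitable $K$, the error after $J$ rounds can be as large as $2^{-O(J^2)}$, although the SLICQ holds. This excludes every order of convergence greater than one that is uniform in $K$.

Our test problem is a regularized median problem, and the closest earlier work is on searching and selection. The square-root mechanism behind the first result is that of interpolation search, which Yao and Yao [11] proved optimal among methods that probe one entry of a sorted random table at a time. Guha and McGregor [6] and Chakrabarti et al. [3] obtained doubly logarithmic bounds on the number of passes needed for selection in randomly ordered streams with few bits of memory. On the algorithmic side, the exponents above are familiar from Bahadur [1] and from the $k$-step estimators of Jurečková and Malý [7]. For *local* oracles, worst-case bounds stronger than our second result are classical (Nemirovski and Yudin [9]).

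These lower bounds do not cover the methods considered here. A barrier value function is analytic, so each exact evaluation depends on the data of every subsystem and is not local information. Nor can one count bits, because one exact sum can encode a whole histogram of the data. Our main technical contribution is to show that much of the randomness in the data survives conditioning on adaptively chosen exact sums.

Section 2 presents the test problem and §3 the class of methods. In §4 we bound what the master can learn, and in §5 we derive the lower bounds. Section 6 gives the matching algorithm, and §7 closes the paper.

## 2. Notation and assumptions.

Logarithms without a base are natural. The letters $C$ and $c$ denote positive constants that may change from line to line. Before §6 they are absolute.

Given data $a_1,\dots,a_K\in[-1,1]$, the test problem is

$$\min_{x,y}\ \sum_{k=1}^K\Big(\tfrac12x^2+y_k\Big)\quad\text{s.t.}\quad y_k-x+a_k\ge0,\quad y_k+x-a_k\ge0,\quad k=1,\dots,K. \tag{2}$$

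Its master objective $Kx^2/2+\sum_k|x-a_k|$ has a unique minimizer $x^*$ and right derivative

$$\Gamma(x)=Kx+2N(x)-K,\qquad N(x)=\#\{k:a_k\le x\}.$$

Since $\Gamma(x^*-)\le0\le\Gamma(x^*)$, for every $\rho>0$ we have

$$\#\{k:|a_k-x^*|\le\rho\}\le2K\rho\ \text{ and }\ |z-x^*|\le\rho\quad\Longrightarrow\quad|\Gamma(z)|\le5K\rho. \tag{3}$$

Except in §5.2, the data of (2) satisfy the following assumption.

**ASSUMPTION U.** *The $a_k$ are independent and uniform on $[-1,1]$.*

Problem (2) then almost surely satisfies Assumptions A.1–A.4 of [5]: smoothness, the LICQ, strict complementarity, and second-order sufficiency. Indeed, a subsystem with $a_k\ne x^*$ has one active constraint, with multiplier $1$. At most one subsystem has $a_k=x^*$. Its two constraint gradients are independent, and its multipliers are positive unless $Ka_k$ is an integer. Finally, every nonzero tangent direction has $\Delta x\neq0$ and therefore positive curvature.

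The SMFCQ always holds, because increasing $y_k$ relaxes both constraints. The SLICQ holds exactly when $x^*$ is not a data point.

## 3. Aggregating methods.

### 3.1. The class.

A *program* is a finite algebraic computation tree in the sense of Ben-Or [2]. Its operations are loading a real constant, $+$, $-$, $\times$, $\div$, taking a square root, and branching on a sign. Every branch ends with the same number of *reports*. A report is a stored value or its logarithm, and counts as one operation. Programs must be defined for all data in $[-1,1]$, which sign tests can ensure. Each report is thus a function $f(a)$ of the datum.

> **Initialization:** Subsystem $k$ stores $a_k$. The master knows $K$ and the distribution of the data. Set $i\leftarrow0$.
>
> **Repeat**
>
> (i) **Master step:** From the replies so far, choose an estimate $x_i$ and a program $P_i$.
>
> (ii) **Subsystem step:** Every subsystem runs $P_i$ on its stored values and keeps the results.
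>
> (iii) **Replies:** For each report $f$, the master receives $\sum_kf(a_k)$ and $\min_kf(a_k)$ exactly. Set $i\leftarrow i+1$.

FIGURE 1. Aggregating method.

One pass through the loop is a *round*, so $x_i$ is the estimate after $i$ rounds. The master's choices are arbitrary Borel functions of the replies. They may also use an independent random seed, which we fix by conditioning.

For an integer $s\ge J+1$, a method has *cost $s$ over $J$ rounds* if the concatenation of $P_0,\dots,P_J$ always has depth at most $s$. With $p$ operations per round, one can take $s=p(J+1)$.

### 3.2. Relationship to BDAs and SIPMs.

The barrier subproblem of (2) has the solution

$$y_k=\mu+\sqrt{\mu^2+(x-a_k)^2}$$

and the value $x^2/2+y_k-\mu\log(2\mu y_k)$. One round of bounded cost therefore evaluates the master objective, with any fixed number of derivatives, at any $x$ and $\mu$. This covers the BDA of [5, Figure 2] with every rule for choosing these arguments.

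An iteration of each method in [5, Figures 3–6] takes at most three rounds of bounded cost. The first collects the residual norm used to set the parameters. The second collects the Schur complement and its right-hand side. The third collects the step-size ratios and trial residuals. The starting local variables may be produced by any program of bounded cost, such as an exact subproblem solve.

Some bound on the cost is necessary. With $O(b)$ operations, a subsystem can find the index $j$ of its datum among $2^b$ equal subintervals and report $(K+1)^j$. The sum reveals the histogram and locates $x^*$ to within $O(2^{-b})$ in one round.

### 3.3. The structure of the reports.

The following proposition contains all that we need to know about programs.

**PROPOSITION 3.1.** *For a method of cost $s$ over $J$ rounds, there are an integer $d$ depending only on $s$, with $s\le d\le2^{Cs}$, and sets*

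$$\{-1,1\}=Z_{-1}\subseteq Z_0\subseteq\dots\subseteq Z_J\subset\mathbb R$$

*of at most $d$ points, such that $Z_i$ contains $x_i$ and is determined by the replies of the first $i$ rounds. On every open interval in $[-1,1]\setminus Z_i$, the following hold.*

*(a) Each value computed by $P_0,\dots,P_i$ has constant sign, and each of their reports is monotone.*

*(b) These reports extend holomorphically to the vertical strip over the interval. A nonconstant linear combination of their derivatives takes no value more than $d$ times in the strip, counting multiplicity.*

PROOF. Concatenate $P_0,\dots,P_i$. For each path from the root to a node, carry out its arithmetic in an algebraic closure of $\mathbb C(a)$. Allow either choice of each square root, and discard evaluations that divide by zero. There are $2^{O(s)}$ evaluations.

The values in one evaluation generate a field of degree at most $2^s$ over $\mathbb C(a)$. They are therefore meromorphic functions on a compact Riemann surface $X$ on which $a$ has degree at most $2^s$. The degree is subadditive under the four arithmetic operations and is halved by a square root. Hence every value $u$ has degree at most $4^s$.

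Over finite $a$, the surface is ramified only above the $a$-coordinates of zeros and poles of radicands. The derivative $u'=du/da$ has poles only at such ramification points and at poles of $u$. The order of each exceeds the pole order of $u$ by at most the ramification index. Thus $u'$ and $u'/u$ have degree $2^{O(s)}$, and so does every linear combination of $s$ such functions.

Let $Z_i$ consist of $\pm1$, the estimates $x_0,\dots,x_i$, and the real parts of the finite $a$-coordinates of the zeros and poles of all nonzero $u$ and $u'$, over all evaluations. This set has $2^{O(s)}$ points.

Consider an interval that avoids $Z_i$. By induction on the operations, the computation follows one path on it, and each value extends to a holomorphic function on the strip that is identically zero or has no zeros. Indeed, the strip is simply connected, so the next operation preserves holomorphy. The values so far then form one of the listed evaluations, and the strip embeds in its surface $X$. The definition of $Z_i$ excludes zeros of the new value and of its derivative, unless they vanish identically.

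This proves (a) and the extension in (b). A nonconstant meromorphic function on $X$ takes each value as many times as its degree, which completes (b). $\square$

## 4. What the master can learn.

We show that $N(z)$ remains uncertain at every point $z$ that is far from the exceptional set of the reports received. We begin with a Markov inequality. Inequalities of this kind for functions of bounded valency are known (see Roytwarf and Yomdin [10]), and we include a short proof.

**PROPOSITION 4.1.** *Let $g$ be holomorphic in $|a|<2$. If $g$ is constant or takes no value more than $d$ times, then*

$$\max_{[-1,1]}|g'|\le4e^{13}d^2\max_{[-1,1]}|g|.$$

PROOF. Assume that $g$ is nonconstant and $\max_{[-1,1]}|g|=1$. Put $\varphi(\zeta)=g((\zeta+\zeta^{-1})/2)$ for $1\le|\zeta|\le3$.

For $|w|=1$, the mean of $\log|\varphi-w|$ over the circle $|\zeta|=t$ is continuous and piecewise linear in $\log t$. Its slope is the number of zeros of $g-w$ inside the image of the circle, so it is at most $d$. Averaging over $w$ turns $\log|\varphi-w|$ into the subharmonic function $v=\log^+|\varphi|$, which vanishes on $|\zeta|=1$. Hence all circle means of $v$ are at most $d\log3$.

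The mean value inequality on unit discs gives $v\le8d\log3\le9d$ on $|\zeta|=2$. By the maximum principle, $v\le13d\log|\zeta|$ for $1\le|\zeta|\le2$. Thus $|g|\le e^{13}$ on the image of $1\le|\zeta|\le1+1/d$. This filled ellipse contains all points within $1/(4d^2)$ of $[-1,1]$, and Cauchy's estimate finishes the proof. $\square$

The next proposition shows that a few exact sums over a block of well-spread points do not reveal on which side of $z$ a nearby point lies.

Let $I$ be a closed interval of length $r$. Let $f_1,\dots,f_D$, with $0\le D\le d$, be smooth functions on $I$ with linearly independent derivatives. Suppose that, for some $M\ge1$,

$$\max_I|g'|\le(M/r)\max_I|g|\quad\text{for all }g\in\operatorname{span}\{f_1',\dots,f_D'\}. \tag{4}$$

Cut $I$ into $L\ge8dM$ open subintervals $I_1,\dots,I_L$ of length $h=r/L$, and put $\delta=h/(8L)$. On $Q=I_1\times\dots\times I_L$, define

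$$\Phi(b)=\Big(\sum_{l=1}^Lf_j(b_l)\Big)_{j=1}^D.$$

The *level measure* of a nonempty level set of $\Phi$ is the probability measure with surface density proportional to $\det(\nabla\Phi\,\nabla\Phi^T)^{-1/2}$. For $D=0$, it is the uniform measure on $Q$.

**PROPOSITION 4.2.** *The Jacobian $\nabla\Phi$ has rank $D$ throughout $Q$. Let $z$ lie in the middle half of $I_q$. Let $E$ be the set of $b\in Q$ such that $|b_q-z|<\delta$ and every other $b_l$ is more than $2\delta$ from the ends of $I_l$. Then every level measure $\pi$ satisfies*

$$\min\{\pi(b_q<z),\ \pi(b_q>z)\}\ge\pi(E)/2.$$

PROOF. Choose $z_1,\dots,z_D\in I$ to maximize $|\det(f_j'(z_m))|$. A linear change of the $f_j$ does not alter the level measures. By Cramer's rule, we may therefore assume that the matrix $(f_j'(z_m))$ is the identity and that $\max_I|f_j'|\le1$.

By (4), the $z_m$ are at least $r/M\ge8h$ apart. We can thus choose distinct indices $l_1,\dots,l_D$, all different from $q$, such that all of $I_{l_m}$ is within $2h$ of $z_m$. Call these coordinates *basic* and the others *free*.

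The basic block $A=(f_j'(b_{l_m}))$ of $\nabla\Phi$ differs from the identity by a matrix $\Delta$ with entries at most $2M/L\le1/(4d)$ in absolute value. Hence $\|\Delta\|_\infty\le1/4$, which proves the rank statement. Also $|\operatorname{tr}\Delta^t|\le4^{-t}$ for $t\ge1$, so $|\log\det A|\le1/3$.

For fixed free coordinates, $\Phi$ is injective in the basic ones. Each level set is therefore a graph over a set of free coordinates. In these coordinates $\pi$ has density proportional to $1/\det A$, which varies by a factor of at most $e^{2/3}<2$.

Take $b\in E$ on the level set and change $b_q$ by $\pm\delta$. This changes $\Phi$ by at most $\delta$ in the maximum norm. Since $\|\Delta\|_\infty\le1/4$, the contraction principle gives a change of at most $2\delta$ in the basic coordinates that restores $\Phi$. The new point lies in $Q$.

In the free coordinates, these two maps are translations. One sends the part of $E$ on the level set into $\{b_q<z\}$, and the other sends it into $\{b_q>z\}$. The bound on the density gives the result. $\square$

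We now apply this to many blocks at once.

**PROPOSITION 4.3.** *Suppose that Assumption U holds with $K\ge2$, and let $d$ and $Z_i$ be as in Proposition 3.1. Let $z$ and $\nu$ be real numbers determined by the replies of the first $i\le J$ rounds. If $T\ge1$, $0<r\le1$, and $Kr\ge Cd^6\log K$, then*

$$\mathbb P\big(z\in[-1,1],\ \operatorname{dist}(z,Z_{i-1})\ge2r,\ |N(z)-\nu|\le T\big)\le\frac{Cd^3T}{\sqrt{Kr}}+\frac C{K^2}.$$

PROOF. Put $M=8e^{13}d^2$ and $L=\lceil8dM\rceil$, with $h$ and $\delta$ as above. Divide the line into *cells* of length $r$, and each cell into $L$ *subcells*. Every point lies in the middle half of a subcell either for this grid or for its translate by $h/2$. At the price of a factor of two, we fix the grid and add to the event that $z$ lies in such a middle half.

*Step 1: Blocks.* Let $B=\lceil Kh/4\rceil$. By Chernoff's bound, except with probability $O(K^{-2})$, every subcell contained in $[-1,1]$ has at least $B$ data points. Condition on the subcell of every datum, and assume that this holds.

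In each cell contained in $[-1,1]$, form $B$ disjoint *blocks*. The $t$-th block takes from each subcell the datum with the $t$-th smallest index. Reveal all data outside the blocks. The blocks are then independent, and each is uniform on its cube $Q$.

*Step 2: Revealing more than the replies.* For a cell $I$, let $\hat I$ be the concentric open interval of twice the length. Process $P_0,\dots,P_{i-1}$ in order. At $P_l$, call $I$ *exposed* if $\hat I$ meets $Z_l$, and reveal all data in exposed cells. For every block in an unexposed cell and every report $f$ of $P_l$, reveal the sum of $f$ over that block.

This information determines the replies. For sums this is clear. By Proposition 3.1(a), the minimum of a report is attained at a datum that belongs to $Z_l$ or is the first datum on one side of a point of $Z_l\cap[-1,1]$. Since all subcells in $[-1,1]$ are occupied, such a datum is not in a block of an unexposed cell. Consequently, each program is determined by what was revealed before it.

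Let $\mathcal G$ be the $\sigma$-field of everything revealed. We claim that, given $\mathcal G$, the blocks in unexposed cells are independent and are distributed according to level measures. In each cell, the $f_j$ are a maximal set of reports with independent derivatives there. Condition (4) holds in unexposed cells by Propositions 3.1(b) and 4.1.

We prove the claim by induction on the reports. Given the past, the next report $f$ is a fixed function, and exposing some blocks does not affect the others. If $f'$ lies in the span of the earlier derivatives on a cell, its block sums there are already known. Otherwise, the rank statement of Proposition 4.2 shows that the new block sum has a nonzero gradient along the old level set. The coarea formula then disintegrates the old level measure into the new ones. Independence persists because the sums are revealed block by block.

*Step 3: The remaining variance.* Suppose that $z\in[-1,1]$ and $\operatorname{dist}(z,Z_{i-1})\ge2r$. The cell containing $z$ then lies in $[-1,1]$ and is unexposed. Given $\mathcal G$, the count $N(z)$ is a known number plus $B$ independent Bernoulli variables, one for each block of this cell. By Proposition 4.2, their total variance $V$ satisfies

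$$V\ge\tfrac14\,\mathbb E[Y\mid\mathcal G],$$

where $Y$ is the number of these blocks that lie in $E$.

To bound $Y$ for all $z$ at once, cut each subcell into $8L$ pieces of length $\delta$. Say that a block *fits* a piece if one of its coordinates lies in the piece and all the others are more than $2\delta$ from the ends of their subcells. Under the distribution of Step 1, a block fits a given piece of its cell with probability

$$\frac1{8L}\Big(1-\frac1{2L}\Big)^{L-1}\ge\frac1{16L}.$$

Let $\Omega$ be the event that every piece of every cell in $[-1,1]$ is fitted by at least $B/(32L)$ blocks. There are at most $K$ pieces, and $B/L\ge Kr/(4L^2)$. Chernoff's bound and the hypothesis on $Kr$ give $\mathbb P(\Omega^c)=O(K^{-2})$. By Markov's inequality, $\mathbb P(\Omega\mid\mathcal G)\ge1/2$ except with probability $O(K^{-2})$.

A block that fits the piece containing $z$ lies in $E$. Outside the exceptional events, we therefore have

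$$V\ge\frac B{256L}\ge\frac{cKr}{d^6}.$$

The characteristic function of a sum of independent Bernoulli variables has modulus at most $\exp(-2V\sin^2(\theta/2))$. By Fourier inversion, each value has probability at most $V^{-1/2}$. Since $\nu$ is $\mathcal G$-measurable and at most $3T$ integers lie within $T$ of it, the result follows. $\square$

## 5. The lower bounds.

### 5.1. Independent subsystems.

We now iterate Proposition 4.3.

**THEOREM 5.1.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption U holds, and consider an aggregating method of cost $s$ over $J$ rounds. Let $0<\varepsilon<1$ and $\Lambda=2^{C_0s}/\varepsilon$. If*

$$K^{2^{-J-1}}\ge\Lambda^3\log K,\qquad K\ge3, \tag{5}$$

*then, with probability at least $1-\varepsilon$,*

$$|x_i-x^*|\ge\operatorname{dist}(x^*,Z_i)\ge\Lambda^{-2}K^{-1+2^{-i-1}},\qquad i=0,\dots,J.$$

PROOF. Put $\rho_i=\Lambda^{-2}K^{-1+2^{-i-1}}$ for $i=-1,\dots,J$. Choose $C_0$ so that $\varepsilon\Lambda/d^5$ exceeds a large absolute constant. For $0\le i\le J$, the definition and (5) give

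$$\frac{K\rho_i}{\sqrt{K\rho_{i-1}}}=\frac1\Lambda,\qquad\rho_i\le\frac{\rho_{i-1}}2,\qquad K\rho_i\ge\Lambda\log K,\qquad K\rho_{i-1}\ge\Lambda^4\log K. \tag{6}$$

By Chernoff's bound, except with probability $O((J+1)K^{-2})$, we have $|x^*|\le1/2$, and for each $i$ every interval of length $2\rho_i$ contains at most $2K\rho_i$ data. Assume this. Then $\operatorname{dist}(x^*,Z_{-1})\ge\rho_{-1}$.

Suppose that $i$ is the first index for which some $z\in Z_i$ has $|z-x^*|<\rho_i$. Then $z\in[-1,1]$ and $\operatorname{dist}(z,Z_{i-1})\ge\rho_{i-1}/2$. By (3),

$$|N(z)-K(1-z)/2|\le5K\rho_i/2.$$

Apply Proposition 4.3 with $r=\rho_{i-1}/4$ and $T=5K\rho_i/2$ to each of the at most $d$ points of $Z_i$, listed in increasing order. By (6), its hypotheses hold and each application contributes at most $C(d^3/\Lambda+K^{-2})$.

Since $J+1\le d$ and $K\ge\Lambda$, the total probability of failure is at most $Cd^5/\Lambda\le\varepsilon$. $\square$

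The theorems of [5] assume a primal-dual starting point close to the solution. The next corollary bounds the time needed to produce one.

**COROLLARY 5.1.** *For every $p$ there is a constant $C_p$ with the following property. Under Assumption U, run an aggregating method with $p$ operations per round for $J\le R(K)-C_p$ rounds. With probability $1-O(1/\log K)$, for every $i\le J$,*

*(a) $|x_i-x^*|>(\log K)^2/K$;*

*(b) if the subsystems hold multiplier estimates after running $P_i$, at least one of these is in error by $1/2$ or more.*

PROOF. Let $\lambda(a)$ be the estimate of the multiplier of the first constraint in (2). Append to each program the computation of $\lambda(a)-1/2$, so that $s=(p+2)(J+1)$. Take $\varepsilon=1/\log K$.

Since $J\le\log_2\log K$, we have $\Lambda\le(\log K)^{O(p)}$. On the other hand, $K^{2^{-J-1}}\ge(\log K)^{2^{C_p-1}}$. Thus (5) holds when $C_p$ is large. Theorem 5.1 and (6) give $\operatorname{dist}(x^*,Z_i)>(\log K)^2/K$, which proves (a).

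Except with probability $O(K^{-2})$, there are data strictly on both sides of $x^*$ within distance $C(\log K)/K$. Their optimal first multipliers are $1$ on the left and $0$ on the right. For large $K$, they lie in the same interval of $[-1,1]\setminus Z_i$. By Proposition 3.1(a), $\lambda-1/2$ has the same sign at both, which proves (b). $\square$

### 5.2. Dependent subsystems.

If the data are clustered at many scales, the same argument gives an exponentially larger number of rounds.

**THEOREM 5.2.** *There is an absolute integer $C_0$ with the following property. Let $s\ge J+1$, $\Lambda=2^{C_0s}$, and $K=\Lambda^{3J+6}$. There is a distribution of the data of (2) such that, for every aggregating method of cost $s$ over $J$ rounds, the following hold together with probability at least $1/2$.*

*(a) We have $|x^*|\le(J+1)/\Lambda$, and every datum is more than $1/K$ from $x^*$. In particular, the SLICQ and Assumptions A.1–A.4 of [5] hold.*

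*(b) We have $|x_i-x^*|\ge\Lambda^{-3i-6}$ for $i=0,\dots,J$.*

PROOF. For each *level* $t=0,\dots,J$, draw $K_t=\Lambda^{3t+5}$ independent uniform points, and give each of them to $w_t=\Lambda^{3(J-t)}$ subsystems. Every level uses $K/\Lambda$ subsystems. Give the datum $1$ to half of the remaining subsystems and $-1$ to the other half. On $(-1,1)$,

$$\Gamma(x)=Kx+\sum_tw_t(2N_t(x)-K_t), \tag{7}$$

where $N_t$ is the counting function of level $t$. Hence $|x^*|\le(J+1)/\Lambda$.

Put $\rho_t=\Lambda^{-3t-6}$ for $t\ge-1$, so that $\rho_t=w_t/K$ for $t\ge0$. For a point $a$ of level $t$, let $x^a$ minimize the master objective with the term $w_t|x-a|$ removed. Then $x^a$ is independent of $a$, so $\mathbb P(|a-x^a|\le u)\le u$ for all $u>0$. Strong convexity gives $|x^a-x^*|\le\rho_t$.

Except with probability $\sum_t2K_t\rho_t=2(J+1)/\Lambda$, every point $a$ of every level $t$ has $|a-x^a|>2\rho_t$. In that case

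$$|a-x^*|\ge|a-x^a|/2>\rho_t\ge1/K,$$

which proves (a).

In the same case, the number of subsystems with data within $\rho_i$ of $x^*$ is at most

$$\sum_tw_t\,\#\{a\text{ of level }t:|a-x^a|\le2\rho_i\}.$$

This sum has mean at most $2(J+1)K\rho_i/\Lambda$. By Markov's inequality, the counting hypothesis in (3) holds for all of $\rho_0,\dots,\rho_J$, except with a further probability of $(J+1)^2/\Lambda$.

Suppose again that $i$ is the first index for which some $z\in Z_i$ has $|z-x^*|<\rho_i$. Then $z\in(-1,1)$ and $\operatorname{dist}(z,Z_{i-1})\ge\rho_{i-1}/2$. By (3) and (7), $N_i(z)$ is within $5/2$ of a number determined by $z$ and the other levels.

Condition on the other levels. The replies can then be computed from the sums and minima over the $K_i$ points of level $i$. We thus obtain an aggregating method for these points, with the same programs and the same sets $Z_l$. Apply Proposition 4.3 to it, with $K_i$ in place of $K$, $r=\rho_{i-1}/4$, and $T=5/2$. Here $K_ir=\Lambda^2/4$, which exceeds $Cd^6\log K_i$ when $C_0$ is large.

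Each point of $Z_i$ contributes probability at most $Cd^3/\Lambda$. The total probability of failure is at most $Cd^5/\Lambda\le1/2$. $\square$

With $p$ operations per round, Theorem 5.2 has $\log K=\Theta(pJ^2)$ for $J\ge1$. Along this sequence of values of $K$, an error below $1/K$ requires $\Omega(\sqrt{(\log K)/p})$ rounds.

The solution of these instances tends to the known point $0$ as $J\to\infty$, while the error after $J$ rounds is at least $2^{-O(pJ^2)}$. So no estimate $|x_J-x^*|\le C\theta^{\tau^J}$, with $\theta<1<\tau$, can hold uniformly in $K$, however close $x_0$ is required to be.

## 6. A matching BDA.

### 6.1. The algorithm.

We return to (1), with any fixed $n$. Let $G_k(x)$ be the optimal value of subproblem $k$ without the barrier term. Constants may now depend on the distribution of the subsystems, but not on $K$.

**ASSUMPTION R.** *The subsystems are independent and identically distributed. Each has a smooth convex objective and $m$ smooth concave constraints. On an open ball $U$ centered at a point $\bar x$, the following hold.*

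*(i) The barrier subproblems have solutions, and $G_k$ is finite and Lipschitz with a deterministic constant.*

*(ii) The function $\bar G(x)=\mathbb E[G_k(x)-G_k(\bar x)]$ has a Lipschitz Hessian, $\nabla\bar G(\bar x)=0$, and $H=\nabla^2\bar G(\bar x)$ is positive definite.*

The SLICQ is not assumed. Problem (2) under Assumption U satisfies Assumption R, with $\bar G(x)=x^2$, $\bar x=0$, and $H=2$. Put $\ell=(\log K)/K$. The algorithm in Figure 2 is the decomposition form of the $k$-step iteration studied in [7].

> **Initialization:** Choose $x_0$ with $\|x_0-\bar x\|\le\ell^{1/2}$, a matrix $\hat H$ with $\|\hat H-H\|\le\ell^{1/4}$, and $0<\mu\le K^{-2}$. Set $j\leftarrow0$.
>
> **Repeat**
>
> (i) **Subproblems:** Solve each barrier subproblem at $(x_j,\mu)$. Let $g_{k,j}$ be the gradient of its Lagrangian with respect to $x$.
>
> (ii) **Master step:** Set $x_{j+1}=x_j-\hat H^{-1}K^{-1}\sum_kg_{k,j}$ and $j\leftarrow j+1$.

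FIGURE 2. BDA with a fixed master Hessian.

### 6.2. Convergence.

**THEOREM 6.1.** *Suppose that Assumption R holds and $K$ is large. With probability at least $1-1/K$, the function $\sum_kG_k$ has a minimizer, and for every minimizer $x^*$ the iterates of Figure 2 satisfy*

$$\|x_j-x^*\|\le C\ell^{\,1-2^{-j-1}}\qquad\text{for all }j\ge0.$$

PROOF. Let $\hat G=K^{-1}\sum_kG_k$. At a barrier solution, the Lagrangian is convex, is stationary in $y_k$, and equals the objective minus $m\mu$. Thus $g_{k,j}$ is an $m\mu$-subgradient of $G_k$ at $x_j$, and the average of the $g_{k,j}$ is an $m\mu$-subgradient of $\hat G$.

Fix a sufficiently small ball $U'$ centered at $\bar x$. We claim that, with probability at least $1-1/K$, all $x,x'\in U'$ and all $m\mu$-subgradients $g,g'$ of $\hat G$ at these points satisfy

$$\|g-\nabla\bar G(x)\|\le C\sqrt\ell,\qquad\|g-g'-\nabla\bar G(x)+\nabla\bar G(x')\|\le C\big(\sqrt{\ell\|x-x'\|}+\ell\big). \tag{8}$$

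Let $D_i^+$ and $D_i^-$ be the forward and backward difference quotients in coordinate $i$ with step $1/K$. Then

$$D_i^-\hat G(x)-m/K\le g_i\le D_i^+\hat G(x)+m/K. \tag{9}$$

The variables $D_i^\pm G_k(x)$ are bounded and have mean $\partial_i\bar G(x)+O(1/K)$.

To bound the variance of their differences, put $\sigma=\|x-x'\|+1/K$ and

$$\Theta=\sum_{i=1}^n\big[G_k(x+2n\sigma e_i)+G_k(x-2n\sigma e_i)-2G_k(x)\big],$$

where the $e_i$ are the coordinate vectors. Subtract from $G_k$ a supporting affine function at $x$. By convexity, the remainder lies between $0$ and $\Theta$ on the ball of radius $2\sigma$ about $x$. Its subgradients on the ball of radius $\sigma$ therefore have norm at most $\Theta/\sigma$. Hence

$$|D_i^+G_k(x)-D_i^-G_k(x')|\le2\Theta/\sigma.$$

Since $\mathbb E\Theta\le C\sigma^2$ and the left side is bounded, its second moment is at most $C\sigma$.

Apply Bernstein's inequality to the quotients and to these differences, at all points and pairs of points of a $K^{-2}$-net of $U'$. The net has polynomial size, and the quotients are $O(K)$-Lipschitz in $x$. Together with (9), this proves (8).

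By the first bound in (8), all subgradients of $\hat G$ point outward on a sphere of radius $C\sqrt\ell$ about $\bar x$. Thus minimizers exist and lie inside this sphere.

Put $\eta_j=\|x_j-x^*\|$, so that $\eta_0\le C_1\sqrt\ell$. As long as $\eta_j\le C_1\sqrt\ell$, the second bound in (8), with $x'=x^*$ and $g'=0$, gives

$$\eta_{j+1}\le C\big(\ell^{1/4}\eta_j+\sqrt{\ell\eta_j}+\ell\big)\le C_2\big(\sqrt{\ell\eta_j}+\ell\big),$$

where we take $C_2\ge1$. For large $K$, this preserves the condition $\eta_j\le C_1\sqrt\ell$. The numbers $u_j=\max\{1,\eta_j/\ell\}$ satisfy $u_{j+1}\le2C_2\sqrt{u_j}$. Hence $u_j\le4C_2^2u_0^{2^{-j}}$, and the result follows from $u_0\le C\ell^{-1/2}$. $\square$

### 6.3. Discussion.

The matrix $H$ need not be known. By (8), differences of the master gradient at $x_0$ with step $\ell^{1/3}$ give an admissible $\hat H$ in $n$ additional rounds.

On problem (2), the algorithm of Figure 2 with $x_0=0$ and $\hat H=2$ is an aggregating method with a bounded number of operations per round. For fixed $j$, Theorems 5.1 and 6.1 agree up to a logarithmic factor. For $j=\lceil R(K)\rceil$, we have $\ell^{-2^{-j-1}}\le(\log K)^{1/2}$, so the error is at most $C(\log K)^{3/2}/K$.

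Combining this with Corollary 5.1, for every sufficiently large fixed $p$, the optimal number of rounds for accuracy $(\log K)^2/K$ is $R(K)\pm O(1)$. The implied constant depends only on $p$.

## 7. Conclusions.

The fast local convergence proved in [5] for each fixed problem cannot be made uniform in the number of subsystems by any aggregating method of bounded cost per round. For independent subsystems in problem (2), we have determined the best error exponent after each round and the best number of rounds up to an additive constant. For dependent subsystems, no order of convergence greater than one is uniform in $K$, even under the SLICQ.

The bounds have two limitations. They do not apply to a master that reads the $K$ reports individually, since such a master could recover all the data of (2) in one round. Also, the worst-case bound is not known to be sharp: bisection reaches accuracy $1/K$ on (2) in $O(\log K)$ rounds, whereas Theorem 5.2 gives $\Omega(\sqrt{\log K})$.
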